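# A Short Proof of Diversity under Social Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bala and Goyal (1998) study myopic agents who learn about two technologies with Bernoulli payoffs by watching their neighbors. They show that if both technologies are of high quality, then two sparsely linked groups which start with different technologies keep them forever with positive probability. Their proof rests on the Law of the Iterated Logarithm.

We give a short proof that needs only the strong law of large numbers. It works in any finite network where each agent's own group is a strict majority of those she observes, herself included. In the two-group society of Bala and Goyal, this covers every degree of integration short of the complete network. Adding Lévy's zero–one law gives their companion theorem: if both technologies are of high quality and everyone observes everyone, conformism is almost sure.

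Key Words: Social learning, networks, conformism/diversity, cohesion, random walks.

JEL Classification: D83, D85, O33.

## 1 Introduction

An agent who keeps to one technology produces evidence about that technology alone. If it is a good one, the evidence tends to draw her neighbors towards it. When two good technologies are in use, some agents are therefore drawn in both directions. This note is about the following question:

- Why can the border between the users of two equally good technologies stay in place forever?

Bala and Goyal (1998), henceforth BG, proved that it can.[1] Their society consists of two groups of $k+1$ agents. Everyone observes her own group, and $\eta$ members of each group also observe $\eta$ members of the other. Both technologies succeed with probability $\pi>1/2$, and the groups start out favoring different ones. The main theorem of BG, their Proposition 2.3, says that the groups keep their technologies forever with positive probability if

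$$k-\eta+1>\frac{\eta}{2\pi-1}. \tag{1}$$

Their Proposition 2.4 says that conformism is almost sure if $\eta=k+1$, so that all information is public.

We derive both theorems from one observation (Proposition 2.2). As long as nobody switches, each agent's net evidence in favor of her own technology is a random walk. Its drift is positive if most of the people she observes belong to her group. Finitely many walks with positive drift have a finite common lower bound, so an opening run of successes can pay for all later bad luck. This gives coexistence for every $\eta\le k$, whatever the value of $\pi\in(1/2,1)$.

The proof in BG, which is the only earlier one we know, follows each agent's successes separately. It builds different events for agents with and without outside links. It confines the successes of the latter to the envelope given by the Law of the Iterated Logarithm, and then checks the choices of both kinds of agent before and after a cutoff date. Working with the net evidence that an agent *sees* removes the envelope and the distinction between agents. It also removes condition (1), which comes from worst-case bounds on the successes of the agents with outside links. For conformism, BG classify the states of a Markov chain with three regimes. Here that step is replaced by a zero–one law.

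The ingredients have precedents. The net count of successes and the opening run of successes both appear in BG, in their equations (3) and (A.5). Combining a head start with the strong law is a known way to keep a random walk inside a cone; see Lecouvey, Lesigne and Peigné (2012, Lemma 4.1.1 of the arXiv version) and Garbit and Raschel (2021, Lemma 8). We give that argument in full. Our majority condition is a strict form of the cohesion used by Morris (2000) for coordination games. What we add is the observation that these ideas suffice for the theorems of BG, and strengthen them.

Lock-in in bandit problems goes back to Rothschild (1974). For myopic learners with a single common history, it is studied by Banihashem, Hajiaghayi, Shin and Slivkins (2023) and by Zhou, Li and Wang (2026). Dasaratha and He (2020) obtain lasting disagreement between two groups in a different model, where naive agents act once and in sequence. We use no result from these papers or from BG.

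[1] A later article with the same title is Bala and Goyal (2001). All our comparisons and proposition numbers refer to the 1998 report.

## 2 The Model and Results

We use the model of BG. Each of two actions, $x_1$ and $x_2$, is of High or Low type. A trial pays 1 (a success) or 0 (a failure). Given the past and the actions chosen, the trials of a period are independent. They succeed with probability $\pi\in(1/2,1)$ for a High action and $1-\pi$ for a Low one. **Throughout, both actions are in fact High**, and $\mathrm P$ denotes probability in this state. The agents do not know the state.

The set of agents $N$ is finite. In each period $t=1,2,\dots$, agent $i$ makes one trial and sees the actions and outcomes of a set $N(i)\subset N$ which contains $i$. She regards the two types as independent. At the start of period $t$ she assigns probabilities $\mu_{i,t}$ and $\nu_{i,t}$ to $x_1$ and $x_2$ being High, and her prior $(\mu_{i,1},\nu_{i,1})$ lies in $(0,1)^2$. She applies Bayes' rule to the outcomes she sees, draws no inference from her neighbors' choices, and maximizes her expected payoff in the current period. Ties are broken by any deterministic rule, which may depend on the agent and the history. Thus, after any finite history, the process continues as another instance of the same model, with the current beliefs as priors.

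**Definition 2.1** *There is social conformism if, almost surely, all agents use one and the same action from some date on. There is strong coexistence if, with positive probability, some two agents use different actions in every period $t\ge1$.*

It is convenient to work with signs. Let $A_{i,t}=+1$ or $-1$ according as agent $i$ chooses $x_1$ or $x_2$ in period $t$. Let $y_{i,t}=+1$ or $-1$ according as her trial succeeds or fails. Since both actions are High, the law of a period's outcomes, given the past, does not depend on what is chosen. Hence *the $y_{i,t}$ are independent and identically distributed, with mean $2\pi-1>0$.* Define the *score* of agent $i$ by

$$z_{i,t}=\Big(\log\frac{\mu_{i,t}}{1-\mu_{i,t}}-\log\frac{\nu_{i,t}}{1-\nu_{i,t}}\Big)\Big/\log\frac{\pi}{1-\pi}.$$

**Proposition 2.1** *If $z_{i,t}\neq0$, then $A_{i,t}$ is the sign of $z_{i,t}$. Moreover,*

$$z_{i,t+1}=z_{i,t}+\sum_{j\in N(i)}A_{j,t}\,y_{j,t}. \tag{2}$$

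This is just Bayes' rule in logarithmic form. All proofs are given in the Appendix.

**Definition 2.2** *A profile of actions $\sigma\in\{-1,+1\}^N$ is cohesive if, for every agent $i$,*

$$r_i\equiv\sum_{j\in N(i)}\sigma_i\sigma_j\ \ge\ 1.$$

In words, a strict majority of $N(i)$ is assigned the same action as $i$. The next result shows that the society can lock in to any such profile.

**Proposition 2.2** *Let $\sigma$ be cohesive. There is a $\delta>0$, depending only on $\pi$, the network and $\sigma$, with the following properties.*

*(a) If $\sigma_iz_{i,1}>0$ for all $i$, then with probability at least $\delta$ we have $A_{i,t}=\sigma_i$ for all $i$ and all $t\ge1$.*

*(b) If $b\ge1$ is an integer and $\sigma_iz_{i,1}>-b$ for all $i$, then with probability at least $(1-\pi)^{b|N|}\delta$ we have $A_{i,t}=\sigma_i$ for all $i$ and all $t>b$.*

The intuition for (a) is as follows. Suppose that everyone follows $\sigma$ and every trial succeeds. An agent then sees more good news about her own action than about the other, so her confidence in it grows by at least one unit per period. After enough such periods, everyone has a reserve which is unlikely ever to be used up. Part (b) adds that $b$ periods of suitable outcomes will correct priors that point the wrong way.

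We now turn to the society of BG. It has two groups $N_1$ and $N_2$, each with $k+1$ members, and every agent observes her whole group. Given a *degree of integration* $\eta\in\{1,\dots,k+1\}$, a set of $\eta$ agents in $N_1$ and a set of $\eta$ agents in $N_2$ observe one another. There are no other links.

**Proposition 2.3** *In the two-group society, let $\eta\le k$.*

*(a) Suppose that $\mu_{i,1}>\nu_{i,1}$ for $i\in N_1$ and $\nu_{i,1}>\mu_{i,1}$ for $i\in N_2$. Then, with positive probability, all of $N_1$ chooses $x_1$ and all of $N_2$ chooses $x_2$ in every period. In particular, there is strong coexistence.*

*(b) For any priors in $(0,1)^2$, there is a non-random date from which, with positive probability, all of $N_1$ chooses $x_1$ and all of $N_2$ chooses $x_2$ forever.*

Condition (1) implies $\eta<(k+1)/2$, and hence $\eta\le k$. So part (a) contains the main theorem of BG, and it needs only Propositions 2.1 and 2.2(a). The gain in range can be large. With $k=9$ and $\pi=0.6$, condition (1) admits only $\eta=1$, while our result admits $\eta=1,\dots,9$.

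Part (b) covers a prior common to all agents, a case which BG mention without proof in their footnote 7. Some delay is unavoidable there: if the common prior strictly favors one action, everyone chooses it in period 1.

The remaining value $\eta=k+1$ gives the complete network. The next result shows that the bound $\eta\le k$ is sharp.

**Proposition 2.4** *If $N(i)=N$ for every $i$, then there is social conformism, for any priors in $(0,1)^2$.*

The reason is that public information moves all scores by the same amount, so they stay within a fixed distance of each other. At every date, one of the two unanimous profiles is therefore within reach of Proposition 2.2(b). An event whose conditional probability always stays above a positive constant must occur.

## 3 Conclusion

When both technologies are of high quality, lasting diversity in the model of BG follows from a count of neighbors and the strong law of large numbers. In their two-group society, it has positive probability exactly when the network is incomplete. Our argument does not show how this probability varies with $\eta$. The decline that BG find in their simulations is not proved here.

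## 4 Appendix

We use two standard theorems (Durrett 2019, Sections 2.4 and 4.6).

- *The strong law of large numbers.* The averages of independent, identically distributed, bounded random variables converge almost surely to their mean.
- *Lévy's zero–one law.* If $\mathcal F_t$ is an increasing sequence of $\sigma$-fields and $C$ belongs to the $\sigma$-field they generate, then $\mathrm P(C\mid\mathcal F_t)\to\mathbf 1_C$ almost surely. This is needed only for Proposition 2.4.

**Proof of Proposition 2.1:** The expected payoffs of $x_1$ and $x_2$ are $1-\pi+(2\pi-1)\mu_{i,t}$ and $1-\pi+(2\pi-1)\nu_{i,t}$. Their difference has the sign of $z_{i,t}$. By Bayes' rule, an observed success multiplies the odds that the action tried is High by $\pi/(1-\pi)$, and a failure divides them by the same number. The odds for the other action do not change. So the trial of $j\in N(i)$ adds $A_{j,t}y_{j,t}$ to the score of $i$. □

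**Proof of Proposition 2.2:** (a) For $t\ge0$, put

$$W_{i,t}=\sum_{s=1}^{t}\sum_{j\in N(i)}\sigma_i\sigma_j\,y_{j,s}.$$

By the strong law, $W_{i,t}/t\to(2\pi-1)r_i>0$ almost surely. Each of these finitely many walks is therefore almost surely bounded below, and there is an integer $T\ge1$ such that

$$\mathrm P(W_{i,t}\ge-T\text{ for all }i\text{ and }t)\ \ge\ 1/2. \tag{A.1}$$

Let $E$ be the event that every trial in the first $T$ periods succeeds, and that $W_{i,t}-W_{i,T}\ge-T$ for all $i$ and all $t\ge T$. These two requirements concern disjoint sets of periods, and the second has the same probability as the event in (A.1). Hence $\mathrm P(E)\ge\pi^{T|N|}/2\equiv\delta$.

On $E$ no walk is ever negative. Indeed, $W_{i,t}=r_it\ge t$ for $t\le T$, and $W_{i,t}\ge W_{i,T}-T\ge0$ afterwards. If everyone has followed $\sigma$ in the first $t\ge0$ periods, then on $E$ equation (2) gives

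$$\sigma_iz_{i,t+1}=\sigma_iz_{i,1}+W_{i,t}>0\quad\text{for all }i,$$

so everyone follows $\sigma$ in period $t+1$. By induction, on $E$ everyone follows $\sigma$ forever.

(b) In any period $t$, the actions are determined by the past. So the event that $y_{j,t}=\sigma_jA_{j,t}$ for all $j$ has conditional probability at least $(1-\pi)^{|N|}$. By (2), this event raises each $\sigma_iz_{i,t}$ by $r_i\ge1$. With probability at least $(1-\pi)^{b|N|}$ it occurs in each of the first $b$ periods, and then $\sigma_iz_{i,b+1}>0$ for all $i$. Now apply (a) to the process starting in period $b+1$. □

**Proof of Proposition 2.3:** Let $\sigma_i=+1$ on $N_1$ and $\sigma_i=-1$ on $N_2$. Each agent observes $k+1$ members of her own group and at most $\eta$ of the other, so $r_i\ge k+1-\eta\ge1$. Thus $\sigma$ is cohesive. The hypothesis of (a) says that $\sigma_iz_{i,1}>0$ for all $i$, so Proposition 2.2(a) applies. For (b), use Proposition 2.2(b) with any integer $b>\max_i|z_{i,1}|$. □

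**Proof of Proposition 2.4:** By (2), the differences $z_{i,t}-z_{j,t}$ do not depend on $t$. Fix an integer $b$ larger than all of their absolute values. Let $\mathcal F_t$ be generated by the outcomes of the first $t$ periods, and let $C$ be the event that all agents use one and the same action from some date on.

Take any history of $t$ periods and any agent $j$, and choose $a\in\{-1,+1\}$ with $az_{j,t+1}\ge0$. Then $az_{i,t+1}>-b$ for all $i$. Both constant profiles are cohesive; let $\delta$ be the smaller of their constants in Proposition 2.2. Applying part (b) of that proposition from period $t+1$, with $\sigma_i=a$ for all $i$, gives

$$\mathrm P(C\mid\mathcal F_t)\ \ge\ (1-\pi)^{b|N|}\delta\quad\text{for every }t. \tag{A.2}$$

By Lévy's law the left side converges almost surely to $\mathbf 1_C$. The right side is a positive constant, so $\mathbf 1_C=1$ almost surely. □
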